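# How Much Does Longer Training Improve the Generalization of RLHF? A Tight Logarithmic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

For KL-regularized Reinforcement Learning from Human Feedback (RLHF) with a linear reward, Li et al. (2026) obtained generalization bounds that improve polynomially with the number $T$ of gradient steps. Their bounds need a feature coverage condition and depend on the conditioning of the feature covariance. We ask whether longer training still helps without such conditions, and by how much. It does, but only logarithmically. Let $n$ be the number of prompts and $B$ the reward scale divided by the KL coefficient. For $T$ between a polynomial in $nB$ and an exponential in $B$, the worst-case generalization error of Gradient Ascent (GA) and Stochastic Gradient Ascent (SGA) is
$$\Theta\Big(\min\Big\{B,\ \frac{B^2}{\sqrt{n\log T}}\Big\}\Big),$$
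with absolute constants. In a slightly smaller range, the worst-case suboptimality in excess of twice the optimization error is $\Theta(\min\{B,\,B^3/(n\log T)\})$. In particular, even with exact and realizable rewards, GA can ruin a nearly optimal reference policy while its training objective is nearly optimal.

## 1 Introduction

RLHF fine-tunes a language model on a finite set of prompts, often over many passes, and then deploys it on new prompts. Classical stability bounds deteriorate as the number of steps grows (Hardt et al., 2016), which suggests that long training is a risk.

Li et al. (2026) found the opposite behavior for the KL-regularized objective with a linear reward. For the iterate with the smallest gradient, they bound the generalization error by $\tilde{\mathcal O}(T^{-1/4}+n^{-1/2})$ for GA and $\tilde{\mathcal O}(T^{-1/8}+n^{-1/2})$ for SGA.

These bounds leave it unclear whether the improvement is a property of RLHF itself. First, they assume that for every training set, every feature vector lies within $\mathcal O(1/n)$ of the column space of the empirical covariance. This makes all empirical optima in a bounded region nearly the same policy, so there is little room to overfit. Second, their constants contain inverse eigenvalues of that covariance, which can be arbitrarily large.

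We therefore ask: *with only norm bounds on the features and the reward, how does the worst-case generalization error depend on the training time?*

Our answer rests on a margin that training creates. After $T$ steps, on each training prompt, the learned policy is nearly the optimal policy conditioned on some set of responses. The other responses have total probability $T^{-\Omega(1)}$. This structure survives Gaussian noise of variance of order $\log T$ in the parameter, so only about $B^2/\log T$ nats of information about the sample matter. Conversely, GA can be made to store and use that much information.

Our results are as follows.

- **Approximate stationary points.** We prove a generalization bound that holds uniformly over approximate stationary points and improves with the logarithm of the inverse gradient norm (Theorem 1). It does not depend on the dimension, the number of responses, coverage or conditioning.
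- **Gradient-based algorithms.** We deduce upper bounds for GA and SGA (Theorem 2). We then construct instances on which both algorithms, started at the reference policy, attain them (Theorem 3 and Corollary 1).

Sections 2 and 3 give related work and the setting. Section 4 separates the error terms. Section 5 treats approximate stationary points, and Section 6 treats GA and SGA. The main proofs are in the appendix.

## 2 Related Work

**Theoretical foundations of RLHF.** The closest work is Li et al. (2026), whose objective, algorithms and output rule we adopt. Tang et al. (2026) give PAC-Bayesian bounds for posterior averages of RLHF policies under reward shift and KL clipping. Neither paper shows that its dependence on training time is tight. Huang et al. (2026) show that exact policy gradients can need exponentially many steps, even with KL regularization. For this reason we keep the optimization error explicit. Chen et al. (2025) show that the level-$N$ coverage of maximum likelihood generalizes faster as $\log N$ grows. Their use of a coarse scale for log-density ratios is related to ours, but their logarithm comes from the performance measure, whereas ours comes from the training time.

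**Training time and generalization.** In stochastic convex optimization, Feldman (2016) made empirical minimizers overfit by using one element, among exponentially many, that the sample misses. Later work steers gradient methods to bad points by recording the sample in the iterates (Amir et al., 2021; Schliserman et al., 2024; Vansover-Hager et al., 2025). We borrow both ideas. Those papers design the loss function, and their overfitting terms grow with $T$. Here the loss is prescribed and realizable, and we choose only the prompts, features, linear reward and reference policy. We test properties of the sample by linear dependence, as span programs do (Karchmer and Wigderson, 1993).

Our upper bound uses the Gaussian perturbation method for margin bounds (Langford and Shawe-Taylor, 2002). Margins that grow like $\log T$ are familiar from logistic regression on separable data (Soudry et al., 2018). In our problem no separability is assumed, and the iterates remain bounded.

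## 3 Formal Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\lesssim$, $\asymp$, $\mathcal O$ and $\Theta$ hide only absolute constants, and $\tilde{\mathcal O}$ also hides logarithms. In each statement, $K$ is a sufficiently large absolute constant.

### 3.1 Preliminaries

An *instance* consists of a prompt distribution, a finite response set, a positive reference policy $\pi_{\rm ref}$, a feature map $\phi(x,a)\in\mathbb R^d$ and a reward $r$. It must satisfy the following two assumptions, where $B\ge2$.

**Assumption 1.** $\|\phi(x,a)\|\le1$ for all $x,a$.

**Assumption 2.** $r(x,a)=\langle\theta^*,\phi(x,a)\rangle$ with $\|\theta^*\|\le B$.

The policies are $\pi_\theta(a|x)\propto\pi_{\rm ref}(a|x)e^{\langle\theta,\phi(x,a)\rangle}$, and the objective on one prompt is
$$f_\theta(x)=\mathbb E_{a\sim\pi_\theta}[r(x,a)]-D_{\rm KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$
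Let $J(\theta)=\mathbb E_xf_\theta(x)$, and let $J_S(\theta)$ be the average over an i.i.d. sample $S=(x_1,\dots,x_n)$. A problem with feature bound $C$, parameter bound $D$ and KL coefficient $\lambda$ reduces to this one with $B=CD/\lambda$. Its errors are ours multiplied by $\lambda$.

Let $V_x(\theta)$ be the covariance of $\phi(x,a)$ under $\pi_\theta(\cdot|x)$, and let $V_S(\theta)$ be its sample average. Then $0\preceq V_x\preceq I$ and, as computed by Li et al. (2026),
$$\nabla f_\theta(x)=V_x(\theta)(\theta^*-\theta).$$

**Definition 1 (Algorithms).** Fix deterministic step sizes $\eta_1,\dots,\eta_T\in(0,1/B]$. Set $\theta_1=0$ and
$$\theta_{t+1}=\theta_t+\eta_tV_t(\theta^*-\theta_t).$$
For GA, $V_t=V_S(\theta_t)$. For SGA, $V_t=V_{x_{i_t}}(\theta_t)$ with independent uniform indices $i_t$. The output $\hat\theta$ is an iterate among $\theta_1,\dots,\theta_T$ that minimizes $\|\nabla J_S\|$. The *training time* is $\tau=\sum_{t\le T}\eta_t$.

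The step sizes of Li et al. are admissible. They give $\tau\asymp T/B$ for GA and $\tau\asymp\sqrt T/B$ for SGA. In both cases $\log\tau\asymp\log T$ throughout the range we study.

## 4 Suboptimality Decomposition

For a fixed prompt, let $Y_\theta=\log(\pi_\theta/\pi_{\theta^*})$, viewed as a function of the response. Since $f_{\theta^*}(x)=\log\mathbb E_{\pi_{\rm ref}}e^{r}\in[-B,B]$, we have
$$\ell_x(\theta):=f_{\theta^*}(x)-f_\theta(x)=\mathbb E_{\pi_\theta}Y_\theta=D_{\rm KL}(\pi_\theta\|\pi_{\theta^*}).$$
On the ball $\mathcal B=\{\theta:\|\theta-\theta^*\|\le B\}$, the values of $Y_\theta$ lie in an interval of length $2B$ that contains $0$. Hence $0\le\ell_x\le2B$ there.

**Definition 2.** The suboptimality gap, optimization error and generalization error are
$$\mathrm{Subopt}(\theta)=\mathbb E_x\ell_x(\theta),\qquad \mathrm{Opt}(\theta)=\frac1n\sum_i\ell_{x_i}(\theta),\qquad \mathrm{Gen}(\theta)=|J(\theta)-J_S(\theta)|.$$

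**Concentration error.** We have
$$\mathrm{Gen}(\theta)\le|\mathrm{Subopt}(\theta)-\mathrm{Opt}(\theta)|+|J(\theta^*)-J_S(\theta^*)|.\tag{1}$$
By Hoeffding's inequality, the last term is at most $B\sqrt{2\log(2/\rho)/n}$ with probability at least $1-\rho$.

**Optimization error.** Although $\mathrm{Opt}$ can stay large for a long time, training always reduces the variance
$$v_S(\theta)=\frac1n\sum_i\mathrm{Var}_{\pi_\theta(\cdot|x_i)}(Y_\theta)=(\theta^*-\theta)^\top V_S(\theta)(\theta^*-\theta)$$
on average over the iterates. On $\mathcal B$ it satisfies
$$\|\nabla J_S\|^2\le\|V_S\|\,v_S,\qquad v_S\le B\|\nabla J_S\|.\tag{2}$$

**Lemma 1.** All iterates of GA and SGA lie in $\mathcal B$, and $\mathbb E\sum_{t\le T}\eta_tv_S(\theta_t)\le B^2$.

*Proof.* As Li et al. observe, $u_t=\theta^*-\theta_t$ satisfies $u_{t+1}=(I-\eta_tV_t)u_t$. Since $0\preceq\eta_tV_t\preceq I$, we get $\|u_{t+1}\|^2\le\|u_t\|^2-\eta_tu_t^\top V_tu_t$. Sum over $t$ and take expectations. ∎

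**Generalization error.** We use the PAC-Bayesian theorem in the following form.

**Proposition 1** (Seeger, 2002; Maurer, 2004). Let $F(w,x)\in[0,1]$, and let $P$ be a distribution over $w$ that does not depend on $S$. With probability at least $1-\rho$, the following holds for all distributions $P'$. If $\hat F$ and $\bar F$ are the sample and population means of $\mathbb E_{w\sim P'}F(w,x)$, then their binary relative entropy satisfies
$$\mathrm{kl}(\hat F\|\bar F)\le\varepsilon:=\frac{D_{\rm KL}(P'\|P)+\log((n+1)/\rho)}{n}.$$
In particular, $|\bar F-\hat F|\le(2\hat F\varepsilon)^{1/2}+2\varepsilon$.

## 5 Suboptimality Gap of Approximate Stationary Points

**Theorem 1.** Let $\rho\in(0,1)$, $\Lambda=\log(nB/\rho)$ and $K\Lambda\le L\le B$. With probability at least $1-\rho$, every $\theta\in\mathcal B$ with $v_S(\theta)\le e^{-L}$ satisfies
$$|\mathrm{Subopt}(\theta)-\mathrm{Opt}(\theta)|\lesssim\sqrt{\mathrm{Opt}(\theta)\,\frac{B^3}{nL}}+\frac{B^3}{nL}+\min\Big\{\frac{B^2\Lambda^2}{n},\ B\sqrt{\frac Ln}\Big\}.$$

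By (2), the theorem applies whenever $\|\nabla J_S(\theta)\|\le e^{-L}/B$. The point $\theta$ may lie on a plateau far from any optimum.

The proof is in Appendix B. Its difficulty is that noise of variance $L$ can change the loss $\ell_x$ by order $L$, so a direct use of Proposition 1 would leave a bias that does not vanish with $n$. We avoid the bias by decoding. If $\pi_\theta$ is $\pi_{\theta^*}$ conditioned on a set $A$, then $\ell_x(\theta)=-\log\pi_{\theta^*}(A)$, and $A$ can be recovered almost exactly from the noisy parameter. An argument over many scales then shows that decoding is also accurate on most new prompts.

## 6 Suboptimality Gap under Gradient-Based Algorithms

### 6.1 Upper Bounds for GA and SGA

**Theorem 2.** Let $\rho\in(0,1)$, $\Lambda=\log(nB/\rho)$ and $K\Lambda\le\log\tau\le B$. On every instance, with probability at least $1-\rho$, the output of GA or SGA satisfies
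$$\mathrm{Gen}(\hat\theta)\lesssim\min\Big\{B,\frac{B^2}{\sqrt{n\log\tau}}\Big\}$$
and
$$\mathrm{Subopt}(\hat\theta)\le2\,\mathrm{Opt}(\hat\theta)+\mathcal O\Big(\frac{B^3}{n\log\tau}+\frac{B^2\Lambda^2}{n}\Big).$$

The proof is in Appendix C. Thus the benefit of longer training does not come from the coverage assumption alone.

### 6.2 Matching Lower Bounds

**Theorem 3.** Fix $n$, $B$ and any admissible step sizes with $K\log(nB)\le\log\tau\le B/K$. The following hold for both GA and SGA.

(a) There is an instance on which
$$\mathbb E\,\mathrm{Gen}(\hat\theta)\gtrsim\min\Big\{B,\frac{B^2}{\sqrt{n\log\tau}}\Big\}.$$

(b) There is an instance on which $\mathrm{Subopt}(0)\le\tau^{-1/2}$ and $\mathbb E\,\mathrm{Opt}(\hat\theta)\le\tau^{-1/400}$, yet
$$\mathbb E\,\mathrm{Subopt}(\hat\theta)\gtrsim\min\Big\{B,\frac{B^3}{n\log\tau}\Big\}.$$

The construction, in Appendix D, has up to order $B^2/\log^2\tau$ blocks. Each block offers many candidate sets of prompts, up to a small power of $\tau$. The dynamics select a candidate that is unusually frequent in the sample for (a), or absent from it for (b). They then switch on a rare response on exactly that set. The response has high reward in (a) and low reward in (b).

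**Corollary 1.** In the range of Theorem 3, for both algorithms,
$$\sup_{\text{instances}}\mathbb E\,\mathrm{Gen}(\hat\theta)\asymp\min\Big\{B,\frac{B^2}{\sqrt{n\log\tau}}\Big\}.$$
If also $\log\tau\le B/\log^2(nB)$, then
$$\sup_{\text{instances}}\mathbb E\big[\mathrm{Subopt}(\hat\theta)-2\,\mathrm{Opt}(\hat\theta)\big]\asymp\min\Big\{B,\frac{B^3}{n\log\tau}\Big\}.$$

*Proof.* Use Theorem 2 with $\rho=1/(nB)$, the bounds $\mathrm{Gen}\le4B$ and $\mathrm{Subopt}\le2B$, and Theorem 3. ∎

With $C=D=1$ and KL coefficient $\lambda$, the first rate reads $\min\{1,\,1/(\lambda\sqrt{n\log\tau})\}$. Within this range, squaring the training time changes the rate by the same amount as doubling the number of prompts.

**Remark 1 (End of the range).** For $\theta=\theta^*+u\in\mathcal B$ we have $\ell_x(\theta)=\int_0^1t\,u^\top V_x(\theta^*+tu)u\,dt$ and $\pi_{\theta^*+tu}\le e^{2B}\pi_\theta$. Hence $\mathrm{Opt}\le e^{2B}v_S$. If $\log\tau\ge12B$ and $K\Lambda\le B$, then (6) below and Theorem 1 with $L=B$ give $\mathrm{Subopt}(\hat\theta)\lesssim B^2\Lambda^2/n$ with probability at least $1-\rho$.

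**Remark 2 (Harm followed by recovery).** Let $B$ be large, take $n\asymp B^{3/2}$, and use the instance of Theorem 3(b) for $\log\tau\asymp\sqrt B$. The suboptimality starts at $e^{-\Omega(\sqrt B)}$. At time $\tau$ it has the largest possible order, $B$, although the optimization error is $e^{-\Omega(\sqrt B)}$. By time $e^{12B}$ it has fallen to $\tilde{\mathcal O}(\sqrt B)$.

## 7 Concluding Discussion

Longer training improves the worst-case generalization of linear RLHF without any coverage condition, and the exact rate of improvement is $1/\sqrt{\log\tau}$. Polynomial rates in $T$ therefore need additional structure, such as that assumed by Li et al. (2026).

The result concerns the worst case under weak KL regularization, and we have not optimized its large constants. The hard instances depend on $\tau$, and their dimension can be as large as a small power of $\tau$. The lower bounds also hold for the last iterate, but the upper bounds use the smallest-gradient output rule. We do not determine the rate for training times below $(nB)^K$.

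# Appendix

## A One Critical Lemma

The following lemma removes the dependence on the number of responses.

**Lemma 2.** Fix a prompt, a parameter $\theta$, and numbers $s>0$ and $h\ge\max\{1,s\}$. Let $w\sim\mathcal N(\theta,\sigma^2I)$ with $\sigma^2=s^2/(40h)$. With probability at least $1-e^{-h}$, the set $\{a:|Y_w(a)-Y_\theta(a)|>s\}$ has mass at most $e^{-h}$ under both $\pi_\theta$ and $\pi_w$.

*Proof.* Let $W=Y_w-Y_\theta=\log(\pi_w/\pi_\theta)$. Then
$$e^{-W(a)}=\mathbb E_{a'\sim\pi_\theta}\exp\langle w-\theta,\phi(x,a')-\phi(x,a)\rangle .$$
For $|t|\ge1$ the map $y\mapsto y^{-t}$ is convex, so Jensen's inequality gives $\mathbb E_we^{tW(a)}\le e^{2t^2\sigma^2}$.

Take $t=10h/s\ge1$. Since $(1+e^W)\mathbf 1\{|W|>s\}\le2e^{t|W|-(t-1)s}$,
$$\mathbb E_w\big[(\pi_\theta+\pi_w)(|W|>s)\big]\le4e^{2t^2\sigma^2-(t-1)s}=4e^{-5h+s}\le e^{-2h}.$$
Markov's inequality finishes the proof. ∎

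## B Proofs for Section 5

Let $\delta=e^{-2\Lambda}$ and $s_j=2^{-j}L/50$ for $0\le j\le m$, where $m$ is the first index with $s_m\le1/n$. Then $m\lesssim\Lambda$, $s_m>1/(2n)$ and $B\Lambda\delta\le1/n$. Put
$$h_j=2\Lambda+21s_j,\qquad \epsilon_j=e^{-h_j}=\delta e^{-21s_j},\qquad \sigma_j^2=s_j^2/(40h_j).$$
At a given prompt we use three terms.

- Parameters $\theta$ and $w$ are *$j$-close* if $\{|Y_w-Y_\theta|>s_j\}$ has mass at most $\epsilon_j$ under both policies.
- A parameter $w$ is *$(t,\epsilon)$-flat* if some closed interval of length $t$ contains $Y_w$ with $\pi_w$-probability at least $1-\epsilon$.
- The prompt is *$j$-regular* for $\theta$ if $\theta$ is $(5s_j,3e^{2s_j}\epsilon_j)$-flat.

Suppose two parameters are $j$-close and one of them is $(t,\epsilon)$-flat. Outside the exceptional set their density ratio is at most $e^{s_j}$. Hence
$$\text{the other is }(t+2s_j,\ e^{s_j}\epsilon+\epsilon_j)\text{-flat}.\tag{3}$$

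Let $\mathrm{med}_w$ be the smallest median of $Y_w$ under $\pi_w$, and define the decoder
$$D_x(w)=\min\big\{2B,\ -\log\pi_{\theta^*}(Y_w\ge\mathrm{med}_w-7s_0)\big\}.$$

**Lemma 3.** Let $\theta\in\mathcal B$. If $x$ is $i$-regular for all $i\le j$, and $w$ is $0$-close to $\theta$ at $x$, then
$$|D_x(w)-\ell_x(\theta)|\lesssim\min\{s_j,s_j^2\}+1/n.$$

*Proof.* Let $I_i$ be an interval witnessing $i$-regularity, and put $A_i=\{Y_\theta\in I_i\}$. Each $I_i$ has probability above $1/2$, so it contains $y=\mathrm{med}_\theta$. Define
$$G=\{|Y_w-Y_\theta|\le s_0\},\qquad A=G\cap A_0\cap\dots\cap A_j,\qquad E=\{Y_w\ge\mathrm{med}_w-7s_0\}.$$
Then $\pi_\theta(A^c)\lesssim\Lambda\delta$ and $\pi_w((G\cap A_0)^c)\le4e^{3s_0}\epsilon_0<1/2$.

On $G\cap A_0$, the function $Y_w$ lies in the $s_0$-neighborhood of $I_0$. This interval has length $7s_0$ and must contain $\mathrm{med}_w$. Therefore $E\supseteq G\cap A_0$, and $Y_w\ge y-13s_0$ on $E$. Also, $Y_\theta\ge y-10s_i$ on $A_{i-1}$.

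The set $E\setminus A$ is covered by $E\setminus(G\cap A_0)$ and the sets $A_{i-1}\setminus A_i$. Using $\pi_{\theta^*}=e^{-Y_w}\pi_w=e^{-Y_\theta}\pi_\theta$, we obtain
$$0\le\pi_{\theta^*}(E)-\pi_{\theta^*}(A)\le e^{-y}\Big(4e^{16s_0}\epsilon_0+3\sum_{i=1}^je^{12s_i}\epsilon_i\Big)\lesssim\Lambda\delta\,e^{-y-5s_j}.$$
On the other hand, $\pi_{\theta^*}(A)\ge\frac12e^{-y-5s_j}$. Thus
$$-\log\pi_{\theta^*}(E)=-\log\mathbb E_{\pi_\theta}[e^{-Y_\theta}\mid A]+\mathcal O(\Lambda\delta).$$
Moreover, $\ell_x(\theta)=\mathbb E_{\pi_\theta}[Y_\theta\mid A]+\mathcal O(B\Lambda\delta)$.

On $A$, the function $Y_\theta$ lies in an interval of length $5s_j$. By Jensen's inequality and Hoeffding's lemma, the two main terms differ by at most $\min\{5s_j,25s_j^2/8\}$. Truncation at $2B$ cannot increase the error, since $\ell_x\le2B$. ∎

**Proof of Theorem 1.** We apply Proposition 1 a total of $m+2$ times, each with failure probability $\rho/(m+2)$. At scale $j$ the prior is $\mathcal N(\theta^*,\sigma_j^2I)$ and the posterior is $\mathcal N(\theta,\sigma_j^2I)$. Their divergence is at most $20B^2h_j/s_j^2$. Since $s_j\le B$, the quantity $\varepsilon$ in the proposition is
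$$\varepsilon_j\lesssim\frac{B^2(\Lambda+s_j)}{ns_j^2}.$$
The priors and the functions $F$ below do not depend on $\theta$, so the conclusions are uniform in $\theta$. Fix $\theta\in\mathcal B$ with $v_S(\theta)\le e^{-L}$.

*Step 1: most prompts are regular.* On each training prompt, $\mathrm{Var}(Y_\theta)\le ne^{-L}$. Chebyshev's inequality gives
$$\pi_\theta(|Y_\theta-\ell_x|>s_j/2)\le16n^3e^{-L}\le\epsilon_j.$$
So $\theta$ is $(s_j,\epsilon_j)$-flat there, and training prompts are regular at all scales.

Let $F(w,x)$ indicate that $w$ is not $(3s_j,2e^{s_j}\epsilon_j)$-flat at $x$. By Lemma 2 and (3), its posterior mean is at most $\epsilon_j$ on training prompts. By the same two facts, its posterior mean is at least $1/2$ on prompts that are not $j$-regular. Proposition 1 gives
$$P_j:=\mathbb P_x(x\text{ is not }j\text{-regular})\lesssim\frac{B^2(\Lambda+s_j)}{ns_j^2}.\tag{4}$$

*Step 2: decoding is accurate.* Let $d_x=\mathbb E_{w\sim\mathcal N(\theta,\sigma_0^2I)}D_x(w)$. Lemmas 2 and 3 give $|d_x-\ell_x|\lesssim1/n$ on prompts that are regular at all scales, including all training prompts. Classifying the other prompts by their first irregular scale gives
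$$\mathbb E_x|d_x-\ell_x|\lesssim\frac1n+BP_0+\sum_{j=1}^m\min\{s_j,s_j^2\}P_j.\tag{5}$$
Write $\kappa=B^3/(nL)\ge1/n$. By (4), $BP_0\lesssim\kappa$.

Each summand in (5) is $\mathcal O(B^2\Lambda/n)$, so the sum is $\mathcal O(B^2\Lambda^2/n)$. Each summand is also $\mathcal O(\min\{s_j,B^2L/(ns_j)\})$. Summing two geometric series shows that the sum is $\mathcal O(B\sqrt{L/n})$ as well.

*Step 3: the decoded loss generalizes.* Apply Proposition 1 to $F=D_x(w)/(2B)$ at scale $0$. The sample mean $\hat d$ of $d_x$ is $\mathrm{Opt}(\theta)+\mathcal O(1/n)$, and $B\varepsilon_0\lesssim\kappa$. Hence
$$|\mathbb E_xd_x-\hat d|\lesssim\sqrt{\mathrm{Opt}(\theta)\,\kappa}+\kappa.$$
Together with (5), this proves the theorem. ∎

## C Proofs for Section 6.1

**Proof of Theorem 2.** By Lemma 1 and Markov's inequality, with probability at least $1-\rho/3$ some iterate has $v_S\le3B^2/(\rho\tau)$. Using both inequalities in (2), the definition of $\hat\theta$, and $\log\tau\ge K\Lambda$, we get
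$$v_S(\hat\theta)\le B^2\sqrt{3/(\rho\tau)}\le\tau^{-1/4}.\tag{6}$$
Apply Theorem 1 with $L=\frac14\log\tau$ and failure probability $\rho/3$. The second claim follows from the AM–GM inequality.

For the first claim, $\mathrm{Gen}\le4B$ always holds, so we may assume $B^2\le nL$. Since $\mathrm{Opt}\le2B$ and $L\le B$, every term in Theorem 1 is then $\mathcal O(B^2/\sqrt{nL})$. With probability at least $1-\rho/3$, so is the concentration error in (1). ∎

## D Proofs for Section 6.2

Throughout this appendix,
$$L=\log\tau,\qquad Q=\tau^{1/300},\qquad H=360L,\qquad \nu=Q^{-180},\qquad \mu=Q^{-210},$$
and $\tau$ exceeds a large absolute constant.

### D.1 Gradient Ascent Can Select Sets by Their Sample Counts

A *design* is a probability space $\mathcal Z$, a partition into blocks $\mathcal Z_1,\dots,\mathcal Z_k$, and disjoint finite sets of *candidates* $\mathcal J_1,\dots,\mathcal J_k$ with union $\mathcal J$. Each $j\in\mathcal J_b$ has a set $E_j\subseteq\mathcal Z_b$ and integers $0\le n_j\le N_j\le n$.

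Given a sample of size $n$, a candidate $j\in\mathcal J_b$ is *matched* if exactly $N_j$ points lie in $\mathcal Z_b$ and exactly $n_j$ lie in $E_j$. It is a *winner* if it is the only matched candidate in $\mathcal J_b$. Let $E_S$ be the union of the winners' sets. These sets are disjoint.

**Lemma 4.** Suppose $n,B,k+1,|\mathcal J|\le Q$ and $(k+1)H^2\le B^2/2$. Choose a sign $\pm$, and for the minus sign assume that every $n_j=0$. There is an instance whose prompts $x$ consist of $z\in\mathcal Z$ and additional random labels, with the following property. For GA and SGA, with probability at least $1-5/Q$,
$$\big|f_{\hat\theta}(x)-(\pm B/4-40L)\mathbf 1\{z\in E_S\}\big|\le\tfrac12\tau^{-1/2}\quad\text{for all }x.$$
For the minus sign, also $|f_0(x)|,|f_{\theta^*}(x)|\le\frac12\tau^{-1/2}$ for all $x$.

*Proof.* **The instance.** Take orthonormal vectors $\mathbf e$, $\mathbf p_0,\dots,\mathbf p_k$ and $\mathbf q_j$ for $j\in\mathcal J$. Each $j\in\mathcal J_b$ divides $\mathcal Z$ into three *cells*: $E_j$, $\mathcal Z_b\setminus E_j$ and $\mathcal Z\setminus\mathcal Z_b$. Give these cells their own coordinate subspaces, orthogonal to everything else, of dimensions $n_j$, $N_j-n_j$ and $n-N_j$.

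For each $j$, a prompt carries a uniform label $\gamma_j\in[-1,1]$. It also carries a vector $\boldsymbol\gamma'_j$ with uniform $[-1,1]$ coordinates in the subspace of the cell containing $z$. All these numbers are independent given $z$. With $\mathcal J_0=\emptyset$, define
$$\mathbf g_j(x)=Q^{-8}\gamma_j\mathbf q_j+\boldsymbol\gamma'_j,\qquad \mathbf c_b=\mathbf p_b+\sum_{j\in\mathcal J_b}\mathbf q_j,\qquad \boldsymbol\psi_j=\frac{\mathbf e}2+\frac{\mathbf q_j}4 .$$
The $\mathbf g_j$ are mutually orthogonal, as are the $\mathbf c_b$. All have squared norm at most $2Q$.

A response consists of $a_0\in\{\bot\}\cup\mathcal J$ and signs $\sigma_j,\sigma_b'\in\{\pm1\}$ for $j\in\mathcal J$ and $0\le b\le k$. Under $\pi_{\rm ref}$ these components are independent and the signs are uniform. Each value $a_0=j$ has odds $e^{-40L}$ against $\bot$. Set
$$\phi(x,a)=\sum_j\mathbf 1\{a_0=j,\ z\in E_j\}\boldsymbol\psi_j+\sqrt\nu\sum_j\sigma_j\mathbf g_j(x)+\sqrt\mu\sum_b\sigma'_b\mathbf c_b,$$
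$$\theta^*=\pm\frac B2\mathbf e+H\sum_b\mathbf p_b .$$
Assumptions 1 and 2 hold.

The components remain independent under every $\pi_\theta$. Let $V_x^0$ be the covariance of the first sum in $\phi$, and let
$$M_x=\nu\sum_j\mathbf g_j\mathbf g_j^\top+\mu\sum_b\mathbf c_b\mathbf c_b^\top,\qquad M=\frac1n\sum_iM_{x_i}.$$
For $\theta\in\mathcal B$, each sign has law proportional to $e^{\sigma y}$ for some $y$ with $y^2\le8\nu Q^3$. Its variance lies in $[1-y^2,1]$. Therefore
$$\|M_x\|\le4Q\nu,\qquad \|V_x-V_x^0-M_x\|\le32\nu^2Q^4.\tag{7}$$

**Step 1: linear dependence detects matches.** An $l\times l$ matrix with independent uniform $[-1,1]$ entries has smallest singular value at most $t$ with probability at most $l^2t$. Indeed, some row must then lie within $t\sqrt l$ of the span of the others. For a given row this has probability at most $lt$, because a unit normal to that span has a coordinate of size at least $l^{-1/2}$.

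Condition on the points $z_i$. For a matched $j$, the sample vectors $\boldsymbol\gamma_j'$ in each occupied cell form a square matrix. For an unmatched $j$, some cell of dimension $l$ contains more than $l$ sample points. The first $l+1$ pairs $(\gamma_j,\boldsymbol\gamma'_j)$ in that cell again form a square matrix.

There are at most $3Q$ such matrices, each of size at most $Q$. With probability at least $1-3/Q$, all their singular values are at least $Q^{-4}$. Fix a sample for which this holds. It has two consequences.

- For each matched $j$, there is a vector $\mathbf v_j$ in the sum of its cell subspaces such that $\|\mathbf v_j\|\le Q^{-4}\sqrt n\le Q^{-3}$ and $\mathbf q_j+\mathbf v_j\perp\mathbf g_j(x_i)$ for all $i$.
- For every vector $\mathbf y$,
$$\mathbf y^\top M\mathbf y\ge\nu Q^{-25}\sum_{j\text{ unmatched}}\langle\mathbf y,\mathbf q_j\rangle^2.\tag{8}$$

**Step 2: a comparison trajectory.** Let $m_b$ be one plus the number of matched candidates in $\mathcal J_b$. Let $R_{b,t}=\prod_{i<t}(1-\eta_i\mu m_b)$, so that $\sum_t\eta_t\mu R_{b,t}\le1$. Define
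$$\bar\theta_t=\sum_{b=0}^k\frac{H(1-R_{b,t})}{m_b}\Big(\mathbf p_b+\sum_{j\in\mathcal J_b\text{ matched}}(\mathbf q_j+\mathbf v_j)\Big).$$
The vector $\theta^*-\bar\theta_t$ is orthogonal to every $\mathbf g_j(x_i)$, and its inner product with $\mathbf c_b$ is $HR_{b,t}$.

Let $M_t$ and $V^0_t$ be the averages of $M_x$ and $V^0_x(\theta_t)$ over the prompts used at step $t$. Then $\Delta_t=\theta_t-\bar\theta_t$ satisfies $\Delta_1=0$ and
$$\Delta_{t+1}=(I-\eta_tM)\Delta_t+\eta_tV^0_t(\theta^*-\theta_t)+\eta_t(\xi^1_t+\xi^2_t+\xi^3_t+\xi^4_t),$$
where
$$\xi^1_t=\mu H\sum_bR_{b,t}\sum_{j\in\mathcal J_b\text{ unmatched}}\mathbf q_j,\qquad \xi^2_t=-\mu H\sum_bR_{b,t}\sum_{j\in\mathcal J_b\text{ matched}}\mathbf v_j,$$
$$\xi^3_t=(V_t-V^0_t-M_t)(\theta^*-\theta_t),\qquad \xi^4_t=(M_t-M)(\theta^*-\theta_t).$$
An input at time $i$ reaches $\Delta_t$ multiplied by the contraction $\Phi_{i,t}=\prod_{i<l<t}(I-\eta_lM)$. We claim that each of the four sequences contributes at most $1/Q$ in norm, at all times.

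For $\xi^1$, telescoping in the eigenbasis of $M$ gives $\sum_{i<t}\eta_i\Phi_{i,t}M\Phi_{i,t}\preceq I$. Also, $\sum_i\eta_i\|\xi_i^1\|^2\le\mu H^2|\mathcal J|\le\mu Q^3$. By (8) and Cauchy–Schwarz, every unit vector $\mathbf y$ satisfies
$$\sum_{i<t}\eta_i\langle\Phi_{i,t}\mathbf y,\xi^1_i\rangle\le(\mu Q^3)^{1/2}(Q^{25}/\nu)^{1/2}=1/Q.$$

For $\xi^2$ and $\xi^3$, the triangle inequality gives the bounds $H|\mathcal J|Q^{-3}$ and $32\tau\nu^2Q^5$. Both are at most $1/Q$.

The term $\xi^4$ vanishes for GA. For SGA, $\sum_i\eta_i\xi^4_i$ is a martingale with second moment at most $16\tau\nu^2Q^4=16Q^{-56}$. In the eigenbasis of $M$, the weights $\Phi_{i,t}$ lie in $[0,1]$ and are nondecreasing in $i$. Summation by parts bounds each coordinate of the contribution by twice the largest absolute value of that coordinate of the martingale. Doob's $L^2$ inequality and Markov's inequality give the claim with probability at least $1-1/Q$. We work on this event.

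**Step 3: exactly the winners switch on.** Let $y_{j,t}=\langle\theta_t,\boldsymbol\psi_j\rangle-40L$. This is the log-odds of $a_0=j$ against $\bot$ when $z\in E_j$. When $z\notin E_j$, the log-odds is $-40L$.

Define $\bar y_{j,t}$ in the same way from $\bar\theta_t$. Non-winners have $\bar y_{j,t}\le H/12-40L=-10L$. All winners share the increasing value
$$\bar y_t=45L\Big(1-\prod_{i<t}(1-2\eta_i\mu)\Big)-40L\le5L.$$
We prove by induction on $t$ that
$$y_{j,t}\le-2L\ \text{ for non-winners},\qquad y_{j,t}\le13L\ \text{ for winners}.\tag{9}$$

Assume (9) at all times $i<t$. At such a time, on any prompt, $a_0$ is either $\bot$ or the winner whose set contains $z$, except with probability $Q\tau^{-2}$. Hence
$$\eta_iV^0_i(\theta^*-\theta_i)=\sum_{j\text{ winner}}\alpha_{j,i}\boldsymbol\psi_j+\eta_i\,\mathcal O(Q^2\tau^{-2}),$$
where
$$\alpha_{j,i}=\eta_i\,w_{j,i}\,\frac{e^{y_{j,i}}}{(1+e^{y_{j,i}})^2}\,\langle\boldsymbol\psi_j,\theta^*-\theta_i\rangle$$
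and $w_{j,i}$ is the fraction of the prompts used at step $i$ that lie in $E_j$. For the minus sign, $w_{j,i}=0$. For the plus sign, the inner product equals $B/4-40L-y_{j,i}$, which lies in $[0,B]$ by (9), Lemma 1 and $B\ge720L$. In both cases,
$$\alpha_{j,i}\ge0,\qquad \sum_j\alpha_{j,i}\le\eta_iB\max_{j\text{ winner}}e^{-|y_{j,i}|}\le1.\tag{10}$$

Let $\omega_t=\sum_{i<t}\sum_j\alpha_{j,i}$. Since $M\mathbf e=0$, the vector $\Delta_t$ is the sum of $\omega_t\mathbf e/2$, a vector orthogonal to $\mathbf e$ of norm at most $\omega_t/4$, and a vector of norm at most $1$. So for every candidate,
$$\tfrac3{16}\omega_t-1\le y_{j,t}-\bar y_{j,t}\le\tfrac5{16}\omega_t+1,\tag{11}$$
and the same holds at earlier times.

We now bound $\omega_t$. While $\bar y_i\le-2L$ and $\omega_i\le1$, the winners have $y_{j,i}\le-2L+2$. By (10), such steps add at most $e^2B/\tau<1$ to $\omega$ in total. Hence $\omega\le1$ until $\bar y$ first exceeds $-2L$.

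After that time, $\omega_i\ge22L$ implies $y_{j,i}\ge2L$ for all winners, by (11). Such steps again add less than $1$ in total. A single step adds at most $1$, so $\omega_t\le22L+2$. The right side of (11) is then at most $8L$, which proves (9) at time $t$.

Call $t$ *late* if $\mu\sum_{i<t}\eta_i\ge2$. At late times $\bar y_t\ge4L$, so all winners have $y_{j,t}\ge2L$. Thus, on every prompt and except with probability $\mathcal O(Q\tau^{-2})$, the component $a_0$ is the corresponding winner if $z\in E_S$, and is $\bot$ otherwise.

**Step 4: the output is late.** At late times, (7) and Step 3 give $\|V_S(\theta_t)\|\le5Q\nu$. The late step sizes sum to at least $\tau/2$. By Lemma 1, with probability at least $1-1/Q$ we have $\sum_t\eta_tv_S(\theta_t)\le Q^3$. By (2), some late iterate then satisfies
$$\|\nabla J_S\|^2\le10Q^4\nu/\tau<\mu^2 .$$

The direction $\mathbf p_0=\mathbf c_0$ occurs only in the feature of $\sigma'_0$. Therefore $u_t=\langle\mathbf p_0,\theta^*-\theta_t\rangle$ satisfies $u_{t+1}=(1-\eta_t\mu\chi_t)u_t$, where $\chi_t\in[\frac12,1]$ is the variance of that sign. If $t$ is not late, then $u_t\ge He^{-4}\ge2$, and so $\|\nabla J_S(\theta_t)\|\ge\mu\chi_tu_t\ge\mu$. Hence $\hat\theta$ is a late iterate.

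**Step 5: the value of the output.** The objective $f_\theta(x)=\mathbb E_{\pi_\theta}[r-\log(\pi_\theta/\pi_{\rm ref})]$ is a sum over the independent components. There are at most $2Q$ signs, and each contributes $\mathcal O(\nu Q^3)$.

The integrand for $a_0$ is $\mathcal O(B)$. A winner has reward $\pm B/4$ on its set and reference log-probability $-40L+\mathcal O(Q\tau^{-40})$. By Step 3, at late times this component contributes
$$(\pm B/4-40L)\mathbf 1\{z\in E_S\}+\mathcal O(Q^2\tau^{-2}).$$
The total error is $\mathcal O(Q^{-176})\le\frac12\tau^{-1/2}$.

For the minus sign, all log-odds at $\theta=0$ and at $\theta=\theta^*$ are at most $-40L$. The same calculation then gives the last claim of the lemma. ∎

### D.2 Proof of Theorem 3

Set
$$\varepsilon=10^{-5}\min\Big\{1,\frac B{\sqrt{nL}}\Big\},\qquad k=\Big\lceil\frac{10^4\varepsilon^2n}L\Big\rceil,\qquad N_*=\min\{n,\lfloor1+2n/k\rfloor\}.$$
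Since $L\le B/K$,
$$(k+1)H^2\le(2+10^{-6}B^2/L^2)(360L)^2\le B^2/2.$$
Also, $\varepsilon^2N_*\le1+2\cdot10^{-4}L$.

For part (a), let $\beta=1/2$ and $c_N=\lceil(1/2+\varepsilon)N\rceil$. For part (b), let $\beta=\varepsilon^2$ and $c_N=0$. Put $p_N=\mathbb P(\mathrm{Bin}(N,\beta)=c_N)$, so that $p_0=1$.

In (a), the standard binomial estimate gives, for $N\ge1$,
$$p_N\ge\frac{e^{-N\,\mathrm{kl}(c_N/N\|1/2)}}{N+1}\ge\frac{e^{-8\varepsilon^2N-8}}{N+1}.$$
In (b), $p_N\ge e^{-2\varepsilon^2N}$. In both cases, $1/p_N\le e^{16}(n+1)\sqrt Q$ for all $N\le N_*$.

**The design.** A point $z$ consists of a uniform block index $b\in\{1,\dots,k\}$ and independent Bernoulli($\beta$) bits. The bits are indexed by pairs $(N,i)$ with $0\le N\le N_*$ and $1\le i\le\lfloor1/p_N\rfloor$. The candidate $j=(b,N,i)$ has $N_j=N$ and $n_j=c_N$. Its set $E_j$ is the part of block $b$ on which bit $(N,i)$ equals $1$.

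There are at most $e^{16}k(n+1)^2\sqrt Q\le Q$ candidates, because $k\le B^2$ and $L\ge K\log(nB)$. So Lemma 4 applies.

Let $\mathsf N_b$ be the number of sample points in block $b$, and let $W_b$ be the event that this block has a winner. Given $\mathsf N_b=N\le N_*$, its $l=\lfloor1/p_N\rfloor$ eligible candidates are matched independently, each with probability $p_N$. Therefore
$$\mathbb P(W_b\mid\mathsf N_b=N)=lp_N(1-p_N)^{l-1}\ge\frac1{2e}>\frac16.\tag{12}$$
Write $P$ and $\hat P$ for the population and sample distributions of $z$. Since $\varepsilon^2\gtrsim1/n$, errors of size $\mathcal O(B/Q)$ are negligible compared with $B\varepsilon^2$.

**Part (a).** Use the plus sign in Lemma 4. We have
$$\hat P(E_S)-P(E_S)=\sum_b\mathbf 1_{W_b}\Big(\frac{c_{\mathsf N_b}}n-\frac1{2k}\Big)\ge\frac\varepsilon n\sum_b\mathbf 1_{W_b}\mathsf N_b-\frac12\sum_b\Big|\frac{\mathsf N_b}n-\frac1k\Big|.$$
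By (12) and Markov's inequality, the first term has expectation at least
$$\frac\varepsilon6\,\mathbb P\big(1+\mathrm{Bin}(n-1,1/k)\le N_*\big)\ge\frac\varepsilon{12}.$$
The subtracted term has expectation at most $\frac12\sqrt{(k-1)/n}\le50\varepsilon/\sqrt L\le\varepsilon/24$. Since $B/4-40L\ge B/8$, Lemma 4 gives
$$\mathbb E\,\mathrm{Gen}(\hat\theta)\ge\frac{B\varepsilon}{192}-\mathcal O(B/Q)\gtrsim\min\Big\{B,\frac{B^2}{\sqrt{nL}}\Big\}.$$

**Part (b).** Use the minus sign. Lemma 4 gives $\mathrm{Subopt}(0)\le\tau^{-1/2}$. No sample point lies in $E_S$, so
$$\mathbb E\,\mathrm{Opt}(\hat\theta)\le\tau^{-1/2}+10B/Q\le\tau^{-1/400}.$$
Markov's inequality gives $\mathbb P(\mathsf N_b\le N_*)\ge1/2$. With (12), this yields $\mathbb E\,P(E_S)\ge\varepsilon^2/12$. Finally,
$$\mathbb E\,\mathrm{Subopt}(\hat\theta)\ge\frac{B\varepsilon^2}{48}-\mathcal O(B/Q)\gtrsim\min\Big\{B,\frac{B^3}{nL}\Big\}.\qquad∎$$
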